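# Dynamic Programming on AND/OR Graphs in Time Almost Linear in the Length Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree trimming can be solved in time linear in the length limit $L$ because its feasible sets have a small zero-suppressed binary decision diagram (ZDD). Many other dynamic programs combine two subsolutions at each step and need not have a small ZDD. For these, the known general methods are either nearly quadratic in $L$ or superpolynomial in the size of the program. We give a deterministic exact algorithm for every acyclic AND/OR graph with $S$ rules, additive real weights and additive nonnegative integer lengths. For each fixed $k$, it uses $O(S^{k+1}L^{1+2^{-k}})$ operations. Among algorithms that certify optimality by dominance alone, this trade-off is optimal up to a constant factor in the exponent of $S$. We also determine when a diagram is necessary. For sentence extraction with compression, fixed $(\max,+)$ recurrences can be polynomial in the number of sentences and truly subquadratic in $L$ exactly when the constraint on sentences has a polynomial-size nondeterministic ZDD.

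## 1 Introduction

Extractive summarization selects textual units of maximum total weight, subject to a structural constraint and a length limit $L$. Nishino et al. (2015) showed that if the structural constraint is represented by a ZDD $Z$, dynamic programming (DP) solves the problem in $O(|Z|L)$ time. They constructed small ZDDs for three kinds of subtrees, and so obtained an $O(NL\log N)$ guarantee for trimming a tree with $N$ nodes.

This guarantee uses the fact that a ZDD adds one item at a time. Parse forests, tree automata and tree decompositions combine two subsolutions at a time. Such computations are described by AND/OR graphs. With a length limit, each combination becomes a $(\max,+)$-convolution, and a graph with $S$ rules costs $O(SL^2)$ time.

Two ways to reduce this cost are known. One is faster convolution. This is now truly subquadratic for polynomially bounded integers (Alman and Vassilevska Williams, 2026), but the exponents known to us exceed 1.9. The other is to unfold the computation so that it adds one item at a time. Kumabe et al. (2018) did this for tree automata, and asked which constraints allow linear dependence on $L$. Their bound is quasi-polynomial when the automaton has polynomially many transitions.

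In this paper, we show that **every acyclic AND/OR graph admits an exact algorithm that is polynomial in $S$ and almost linear in $L$**, provided weights and lengths are additive. For every fixed $\varepsilon\in(0,1]$, our algorithm runs in time

$$O\big(S^{\lceil\log(1/\varepsilon)\rceil+1}\,L^{1+\varepsilon}\big),$$

counting each addition or comparison of weights as one step. The first new cases are $O(S^2L^{1.5})$ and $O(S^3L^{1.25})$. Choosing the parameter to fit the input gives $L\cdot S^{O(\log\log L)}$.

The algorithm rests on two facts. Any collection of disjoint parts of an optimal solution is optimal for its total length. Also, a finished DP table holds at most $L+1$ solutions. We view these solutions as edges between their left and right parts, and split the edges by degree. Knowing the appropriate part then leaves at most $\sqrt{L+1}$ choices for the other. Each level of recursion takes another square root.

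Two lower bounds complement the algorithm.

1. An algorithm that certifies optimality only by dominance needs the exponent $\Omega(\log(1/\varepsilon))$ on $S$. Our algorithm belongs to this class, so its trade-off has the best possible order there (Section 6).
2. Our algorithm chooses which candidates to examine from the weights it has seen. Without this freedom, diagrams are necessary. For extraction with compression under any constraint on $N$ sentences, fixed $(\max,+)$ recurrences of size $\mathrm{poly}(N)L^{2-\varepsilon}$ exist exactly when the constraint has a polynomial-size nondeterministic ZDD (Section 7).

Neither lower bound relies on a complexity conjecture.

## 2 Length-Limited Problems on AND/OR Graphs

Each item $e$ has a real weight $w_e$ and a nonnegative integer length $l_e$. An *AND/OR graph* consists of an ordered set of symbols, a start symbol, and $S$ rules of the forms

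$$X\to e,\qquad X\to\emptyset,\qquad X\to Y\,Z,$$

where $Y$ and $Z$ precede $X$. The first two forms are *terminal*, and the third is *binary*. Every symbol has at least one rule. Other right-hand sides are converted to these forms by adding symbols.

A *derivation* of $X$ is either a terminal rule of $X$, or a tree $r(y,z)$ in which $r$ is a rule $X\to YZ$ and $y,z$ are derivations of $Y,Z$. Its weight $w(d)$ and length $l(d)$ are the sums over the items at its leaves. The problem is

$$\text{maximize } w(d)\ \text{ over derivations } d \text{ of the start symbol with } l(d)\le L. \tag{1}$$

The algorithm allows items to repeat. If no derivation repeats an item, the graph represents a family $\mathcal T$ of sets, and (1) is the problem of Nishino et al. (2015) for that family.

**Decision diagrams.** A ZDD (Minato, 1993) gives an AND/OR graph of proportional size. Each node derives either its low child, or its item together with its high child.

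**Forests and circuits.** Acyclic hypergraphs, such as parse forests (Huang and Chiang, 2005), are AND/OR graphs. A circuit in decomposable negation normal form (DNNF; Darwiche, 2001) gives a polynomial-size graph for its models. To obtain it, each variable omitted by a branch is added there as an optional item.

We assume $S\ge2$ and $L\ge4$, write $K=L+1$, and take logarithms to base 2. Running times count word operations and additions and comparisons of weights.

## 3 Tuples and Pruning

A *tuple* of type $(X_1,\dots,X_j)$ is a sequence of derivations of these symbols. Its length and weight are the sums over its components.

We break ties as follows. Number the rules. The *code* of a derivation lists its rules in preorder, and the code of a tuple concatenates the codes of its components. Among derivations of one symbol, no code is a proper prefix of another. Of two tuples with the same type and length, the *better* one has the larger weight or, at equal weight, the lexicographically smaller code.

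The operation PRUNE takes a set of tuples of one type. It deletes those longer than $L$ and keeps the best tuple of each remaining length. Thus it returns at most $K$ tuples. A tuple deleted by any call of PRUNE is *discarded*.

A tuple $s$ *occurs* in a tuple $s'$ if the components of $s$ appear in $s'$ as pairwise disjoint subtrees, in the same left-to-right order. A tuple or derivation is *refuted* if a discarded tuple occurs in it. Occurrence is transitive, so anything in which a refuted tuple occurs is also refuted.

**Proposition 1.** *A refuted derivation of length at most $L$ is not the best derivation of its symbol and length.*

*Proof.* Let the discarded tuple $s$ occur in $d$. Since $l(s)\le l(d)\le L$, it was discarded in favor of a better tuple $s'$ of the same type and length. Replace the components of $s$ in $d$ by those of $s'$. The result is a derivation of the same symbol and length.

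If $w(s')>w(s)$, the weight increases. Otherwise the weight is unchanged, and the first component that changes receives a smaller code. By the prefix property, the code of the whole derivation decreases. ∎

For each symbol $X$ we compute a table $\mathrm{Tab}(X)$ of at most $K$ derivations. An entry stores its length, weight and top rule, pointers to its children in earlier tables, and the rank of its code within its table. We obtain the ranks by radix sorting the triples (rule, left rank, right rank). Two tuples of $j$ table entries can then be compared in $O(j)$ time.

## 4 Dynamic Programming Algorithm

Fix an integer $k\ge0$, and put $M_j=K^{2^{-j}}$. Thus $M_0=K$ and $M_{j+1}=\sqrt{M_j}$.

A *context* $p$ is a tuple of table entries with one marked gap. We write $p[d]$ for the tuple obtained by inserting $d$ in the gap, and $p[y,z]$ when two derivations are inserted.

The procedure JOIN receives a depth $j$, a symbol $X$, and a set $P$ of at most $K$ contexts with a common type and gap position. Each context $p$ belongs to a group $\gamma(p)$. Each group $\gamma$ has a list $A_\gamma\subseteq\mathrm{Tab}(X)$, and the lists satisfy

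$$|A_\gamma|\le M_j\ \text{ for all }\gamma,\qquad \sum_\gamma|A_\gamma|\le K. \tag{2}$$

The *candidates* of the call are the tuples $p[d]$ with $p\in P$ and $d\in A_{\gamma(p)}$. JOIN returns at most $K$ candidates, and we will show that all the others are refuted.

**Algorithm 1** Table filling

```
1: for each symbol X in increasing order do
2:    R ← the terminal derivations of X
3:    for each rule r: X → Y Z do
4:       P ← Tab(Y), with the gap on the right, as one group
5:       for each (y,z) returned by JOIN(0, Z, P, Tab(Z)) do
6:          add r(y,z) to R
7:    Tab(X) ← PRUNE(R), and compute its ranks
8: return the heaviest entry of the start symbol's table, if any
```

**Algorithm 2** JOIN$(j,X,P,A)$

```
 1: if j = k then return PRUNE(all candidates)
 2: A[X,γ] ← A_γ for each group γ; all other lists are empty
 3: for each symbol U reachable from X, in decreasing order, do
 4:    for each rule r: U → Y Z and each group γ do
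 5:       E ← the entries of A[U,γ] with top rule r
 6:       for each r(y,z) in E do
 7:          if at most M_{j+1} entries of E have left child y then
 8:             add y to A[Y,γ], and z to B[r,γ,y]          (light)
 9:          else add z to A[Z,γ], and y to B'[r,γ,z]       (heavy)
10: for each symbol U reachable from X, in increasing order, do
11:    R ← { p[u] : p ∈ P, u ∈ A[U,γ(p)], u is terminal }
12:    for each rule r: U → Y Z do
13:       J  ← JOIN(j+1, Z, Q[Y], B[r,·,·])
14:       J' ← JOIN(j+1, Y, Q[Z], B'[r,·,·])
15:       add p[r(y,z)] to R for each p[y,z] in J ∪ J'
16:    Q[U] ← PRUNE(R)
17: return Q[X]
```

Lists are treated as sets, and $X$ counts as reachable from itself. In line 13, a tuple $p[y]\in Q[Y]$ is used as a context with its gap immediately after $y$, and its group is $(\gamma(p),y)$. In line 14, a tuple $p[z]\in Q[Z]$ has its gap immediately before $z$, and its group is $(\gamma(p),z)$.

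For an illustration, take $k=1$ and suppose that a table has $K$ entries $r(y,z)$. If their left children are all different, every entry is light. We first combine the contexts with the left children, and each of the at most $K$ survivors has just one continuation. If all left children are equal, every entry is heavy, and the same holds when we begin with the right children. Line 7 handles all mixtures of these cases with at most $\sqrt K$ continuations per survivor.

**Proposition 2.** *Algorithm 1 computes the best derivation of every symbol and every attainable length at most $L$. In particular, it solves (1).*

*Proof.* We first show that every candidate of a call of JOIN is returned or refuted. We use downward induction on $j$. For $j=k$, this follows from line 1.

For $j<k$, we prove the following statement by induction on $U$:

> If $p\in P$ and $u\in A[U,\gamma(p)]$, then $p[u]$ belongs to $Q[U]$ or is refuted.

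Any tuple that enters $R$ is either kept or discarded in line 16. This settles the case of terminal $u$.

Suppose that $u=r(y,z)$ is light in group $\gamma(p)$. Then $y\in A[Y,\gamma(p)]$. If $p[y]\notin Q[Y]$, then $p[y]$ is refuted by the induction on symbols, and hence so is $p[u]$. Otherwise, since $z\in B[r,\gamma(p),y]$, the tuple $p[y,z]$ is a candidate of the call in line 13. If it is returned, $p[u]$ enters $R$. If not, it is refuted by the induction on depth, and hence so is $p[u]$.

For heavy $u$, the same argument applies to $p[z]$ and line 14. Taking $U=X$ proves the claim about JOIN.

Next, induction on $X$ shows that every derivation of $X$ is in $\mathrm{Tab}(X)$ or is refuted. Terminal derivations enter $R$ directly. If a child of $r(y,z)$ is missing from its table, that child is refuted. Otherwise $(y,z)$ is a candidate in line 5 of Algorithm 1, so either it is refuted or $r(y,z)$ enters $R$.

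By Proposition 1, a best derivation of length at most $L$ is never refuted. It therefore belongs to its table, which has only one entry of each length. ∎

We now prove the main bound.

**Proposition 3.** *For every $k\ge0$, Algorithm 1 takes*

$$O\big((k+1)\,2^k\,S^{k+1}L^{1+2^{-k}}\big)$$

*time and $O((k+1)^2SL)$ space. With $t=\max\{2,\log L/\log S\}$ and $k=\lceil\log t\rceil$, the time is $L\cdot S^{O(\log t)}$.*

*Proof.* We first verify (2). It holds at depth 0. Suppose it holds for a call at depth $j<k$, and fix a group $\gamma$.

Each nonterminal entry of a list $A[U,\gamma]$ sends exactly one child to another list $A[\cdot,\gamma]$. Hence each entry of $A_\gamma$ starts one descending chain, and these chains contain all entries of all lists $A[\cdot,\gamma]$. The graph is acyclic, so a chain visits each symbol at most once. Consequently

$$|A[U,\gamma]|\le|A_\gamma|\quad\text{for every }U. \tag{3}$$

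A list $B[r,\gamma,y]$ has at most $M_{j+1}$ elements by line 7. By (3), $|E|\le M_j$, so the heavy entries of $E$ have at most $M_j/M_{j+1}=M_{j+1}$ different left children. This bounds each list $B'[r,\gamma,z]$. For a fixed rule $r$, all these lists together have at most $\sum_\gamma|A[U,\gamma]|\le K$ elements. Finally, $Q[Y]$ and $Q[Z]$ have at most $K$ members. Both recursive calls therefore meet the requirements.

Now let $\sigma(X)\le S$ be the number of rules reachable from $X$. Table entries are identified by their lengths, and at most $K$ groups have nonempty lists. Thus bucket sorting forms the lists, removes duplicates, counts left children and attaches contexts to lists in $O(K)$ time per rule. Each element of $B$ or $B'$ keeps a pointer to the entry $r(y,z)$ that produced it, for use in line 15. Tuples have at most $k+2$ components.

Apart from recursion, a call at depth $j<k$ therefore costs $O((k+1)\sigma(X)K)$. A call at depth $k$ has at most $KM_k$ candidates and costs $O((k+1)KM_k)$. There are at most $S(2S)^j$ calls at depth $j$. Summing gives the time bound.

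Each active call stores $O(SK)$ tuples, since line 1 can prune candidates as they are generated. This gives the space bound.

For $k=\lceil\log t\rceil$ we have $L^{2^{-k}}\le S$ and $(k+1)2^k\le S^{2k}$, which gives the last statement. ∎

## 5 Tree Trimming with Finite-State Constraints

On trees, the dependence on the input size also becomes almost linear. Consider a rooted tree with $N\ge2$ nodes, each having at most two children. A *$q$-state constraint* specifies, for each node, the allowed combinations of its state, its children's states, and whether it is selected. A set of nodes is feasible if some assignment of states is allowed at every node.

After the usual binary encoding of trees, this includes every fixed constraint in monadic second-order logic, with constant $q$ (Thatcher and Wright, 1968).

**Proposition 4.** *There is an absolute constant $c$ such that, for every $k\ge0$, length-limited selection under a $q$-state constraint takes $O\big((cq^5\log N)^{k+1}NL^{1+2^{-k}}\big)$ time. For fixed $q$, it takes $(NL)^{1+o(1)}$ time.*

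*Proof.* We use a standard balancing construction, in the manner of Brent (1974). Let $D(u)$ be the subtree at $u$. A *cluster* is a set $D(u)$, or a set $D(u)\setminus D(v)$ whose *hole* $v$ is a proper descendant of $u$.

In a cluster $C$, choose the deepest node $x$ with $|D(x)\cap C|>|C|/2$. If there is a hole, restrict this choice to the path from $u$ to the parent of $v$. Deleting $x$ leaves at most three clusters. If $C$ has no hole, all three have size at most $|C|/2$. Otherwise, any larger one has no hole. Recursing gives $N$ clusters in a hierarchy of depth $H=O(\log N)$.

Create a symbol for each cluster and each choice of states at $u$ and at the hole. A rule chooses an allowed combination at $x$. It joins the corresponding symbols of the subclusters, together with the item $x$ if it is selected. An empty subcluster requires its two boundary states to be equal. The start symbol chooses the root's state. After binarization and removal of symbols without derivations, each cluster has at most $\rho=O(q^5)$ rules.

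We bound the cost of a depth-$j$ call on a symbol of $C$ by $a_j|C|$. We can take $a_k=O((k+1)KM_k)$. The call reaches at most $\rho|C|$ rules, and the sizes of the clusters within $C$ sum to at most $H|C|$. Hence we can take

$$a_j=O((k+1)\rho K)+2\rho H\,a_{j+1}.$$

Algorithm 1 costs $O(\rho HNa_0)$, which is the first bound. For the second, take $k=\lceil\log\log K\rceil$. ∎

## 6 A Matching Lower Bound for Dominance

We next show that the exponent $\log t$ in Proposition 3 is inherent in pruning by dominance.

Fix a family $\mathcal T$, lengths, weights and a limit $L$. An *exchange* is a pair $(A,A')$ of item sets with $l(A')\le l(A)$ and $w(A')>w(A)$. It *eliminates* $T\in\mathcal T$ if $A\subseteq T$, the set $A'$ is disjoint from $T\setminus A$, and $(T\setminus A)\cup A'\in\mathcal T$.

A *dominance certificate* is a set of exchanges that eliminates all but at most one member of $\mathcal T$ of length exactly $L$. The exchanges may have any size and may be chosen with full knowledge of the weights. An algorithm *certifies by dominance* if, whenever the members of $\mathcal T$ have distinct weights, the pairs of partial solutions that it compares contain such a certificate.

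Algorithm 1 has this property. Suppose that $T$ has length $L$ and is not the heaviest such set. The best derivation yielding $T$ is refuted, and the substitution in Proposition 1 gives a better derivation. This must yield a different, heavier set, so the compared tuples give an exchange that eliminates $T$. The ZDD algorithm and the ordinary $O(SL^2)$ algorithm also certify by dominance.

We need an isoperimetric fact of the kind used by Hrubeš and Yehudayoff (2016), and include a proof. For a set $D$ of tree edges, let $\partial D$ be the edges outside $D$ that share a node with an edge of $D$.

**Proposition 5.** *Let $h$ be a positive multiple of 30. In the complete binary tree with $2^h-1$ nodes, there is an integer $\tau\in[2^{h-3},2^{h-2}]$ such that every set $D$ of $\tau$ edges has $|\partial D|\ge h/30$.*

*Proof.* Put $f(v)=1$ if the edge above $v$ is in $D$, and $f(v)=0$ otherwise, including at the root. Telescoping along paths from the root gives

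$$|D|=\sum_{v\ne\text{root}}\big(f(v)-f(\mathrm{parent}(v))\big)\,n_v,$$

where $n_v$ is the size of the subtree at $v$. Each nonzero term is $\pm(2^i-1)$ with $1\le i<h$.

Except at the two children of the root, a nonzero term corresponds to a parent edge and a child edge, one in $D$ and one in $\partial D$. An edge belongs to at most three such pairs. So there are at most $3|\partial D|+2$ nonzero terms.

If $|\partial D|<h/30$, this number is less than $b=h/10$. The number of possible sums is then at most

$$\binom{2h+b}{b}\le(21e)^b<2^{0.6h}<2^{h-3}.$$

Some integer in the stated interval is not such a sum. ∎

**Proposition 6.** *For every multiple $h\ge60$ of 30, there are instances with arbitrarily large $S$, distinct solution weights and $S^{2^{h-5}}\le L\le S^{2^h}$, for which every dominance certificate has at least $L\,S^{h/240}$ exchanges.*

*Proof.* Take the tree and the integer $\tau$ of Proposition 5. Put $n=2^h-1$, $m=n-1$ and $\beta=h/30$, and choose any integer $W\ge4^n$.

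*The family.* A *labeling* assigns one of $W$ states to each of the $m$ edges. An item is a node together with states for its incident edges. Each labeling $\lambda$ determines a set $T_\lambda$ with one item per node, and $\mathcal T$ consists of these sets. Use a symbol for each node and each state of the edge above it. Each item then needs at most three rules, so

$$W^3\le S\le3nW^3\le W^4.$$

*The lengths.* Let $R=W^\tau$. Draw item lengths independently and uniformly from $\{R+1,\dots,2R\}$. Two different labelings have equal lengths with probability at most $1/R$. Call $\lambda$ *typical* if both of the following hold.

1. Every other labeling of the same length differs from $\lambda$ on at least $\tau$ edges.
2. For each set $J$ of $\tau+\beta$ edges, at most $4\cdot2^mW^{m-2\tau-\beta}$ other labelings of the same length agree with $\lambda$ on $J$.

The first condition fails with probability at most $2^mW^{\tau-1}/R\le1/4$. For a fixed $J$, the expected number of labelings counted in the second condition is at most $W^{m-\tau-\beta}/R$. Markov's inequality and a union bound over $J$ show that this condition also fails with probability at most $1/4$.

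Fix lengths for which at least half the labelings are typical. All total lengths lie in $(nR,2nR]$. We can therefore choose $L$ in this interval so that at least $W^{m-\tau}/(2n)$ typical labelings have length $L$. Since $W^\tau\le L\le W^{\tau+1}$, the stated bounds on $L$ hold.

*The weights.* Number the items from 1, and give item $i$ the weight $l_i+2^{-i}$. Different sets have different weights. The added terms sum to less than 1, so every exchange has $l(A')=l(A)$.

*The count.* Suppose that an exchange $(A,A')$ turns a typical labeling $\lambda$ of length $L$ into $\lambda'$. By condition 1, we can choose a set $D$ of exactly $\tau$ edges on which they differ. At each node incident with $D$, the item of $T_\lambda$ is absent from $T_{\lambda'}$, and so belongs to $A$.

Every labeling eliminated by this exchange contains these items. It therefore agrees with $\lambda$ on $D\cup\partial D$, which has at least $\tau+\beta$ edges. By condition 2, and because $m\ge2\tau+\beta$, the exchange eliminates at most $5\cdot2^mW^{m-2\tau-\beta}$ labelings of length $L$.

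A certificate must eliminate at least $W^{m-\tau}/(4n)$ typical labelings of length $L$. Its size is thus at least

$$\frac{W^{\tau+\beta}}{20n2^m}\ \ge\ \frac{L\,W^\beta}{40n^22^m}\ \ge\ L\,W^{\beta-1}\ \ge\ L\,S^{h/240}. \qquad ∎$$

These instances have $\log t\le h$, so the lower bound is $L\cdot S^{\Omega(\log t)}$, matching Proposition 3. Taking $W=4^n$ gives $h=\Theta(\log\log L)$, so the form $L\cdot S^{O(\log\log L)}$ is also tight for this class of algorithms.

Now suppose that an algorithm in this class runs in $O(S^aL^{1+\varepsilon})$ time. Letting $W$ grow with $h$ fixed gives $h/240\le a+\varepsilon2^h$. Take the largest permitted $h$ with $2^h\le1/\varepsilon$. Then $a=\Omega(\log(1/\varepsilon))$ as $\varepsilon\to0$. In particular, no algorithm in this class runs in $\mathrm{poly}(S)\cdot L$ time on all AND/OR graphs.

## 7 When a ZDD Is Necessary

Once the lengths are fixed, the ZDD algorithm computes its optimal value by the same recurrences for all weights. Such a computation is a *pure DP* (Jukna, 2015). Formally, it is a circuit with binary max and addition gates, whose inputs are weights or real constants. It may depend on the family, the lengths and $L$, and it must return the optimum for all real weights. Its size counts all gates, including inputs.

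A *nondeterministic ZDD* is a directed acyclic graph with a source and a sink, in which each edge carries at most one item. No source–sink path may repeat an item, and no variable order is required. It represents the item sets of these paths. Let $\zeta(\mathcal T)$ be the least number of edges needed to represent $\mathcal T$.

We consider extraction with compression (Kikuchi et al., 2014), with an arbitrary constraint on sentences and simple inner trees. Let $\mathcal T$ be a nonempty family of subsets of $N$ sentences, and let $L\ge N$. Each sentence has a head of length 1 and optional words of lengths $1,2,4,\dots,2^{\lceil\log L\rceil-1}$. A solution selects the heads of some $T\in\mathcal T$ and any optional words of those sentences, with total length at most $L$. We call this the *nested problem* for $\mathcal T$. A selected sentence can take each length from 1 to $L$ in exactly one way.

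**Proposition 7.** *For every such $\mathcal T$ and $L$, the minimum size $s$ of a pure DP for the nested problem satisfies*

$$\min\left\{\frac{\zeta(\mathcal T)}{6N},\ \frac{L^2}{N^2}\right\}\ \le\ s\ \le\ O\big((\zeta(\mathcal T)+1)\,L\log L\big).$$

*Proof.* For the upper bound, replace each labeled edge of a smallest diagram by its head followed by its optional words. Then fill a length table at each node, as Nishino et al. do.

For the lower bound, assume $s<(L/N)^2$. We construct a diagram with at most $6Ns$ edges.

*Parse trees.* Unfold the circuit from its output, keeping one input of each max gate and both inputs of each addition gate. The result is a *parse tree*. The circuit computes the maximum of the affine forms given by its parse trees. Scaling the weights to infinity shows that their coefficient vectors have the same convex hull as the incidence vectors of the solutions. The integer points of this 0/1 polytope are exactly its vertices. Hence parse trees yield exactly the solutions, and never repeat an item.

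An occurrence of an addition gate $g$ divides a solution into three *parts*: below the first input, below the second input, and outside $g$. For $a=1,2,3$, let $\mathcal P_a(g)$ collect the $a$-th parts over all occurrences in all parse trees. Let *side* $a$ be the union of these parts. By substitution, any choice of one part from each collection consists of disjoint sets whose union is a solution. In particular, the three sides are disjoint.

A sentence is *shared* at $g$ if it has items on at least two sides. Let $H_a(g)$ be the shared sentences whose heads are on side $a$. Every part in $\mathcal P_a(g)$ contains these heads. Indeed, it can be combined with a part on another side that contains an optional word of the sentence, and that word requires its head.

Call a part in $\mathcal P_a(g)$ *plain* if its heads are exactly those of $H_a(g)$. A part that is not plain contains the head of an unshared sentence.

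*Finding plain parts.* We claim that every $T\in\mathcal T$ has a parse tree with head set $T$ and a plain part at every addition node. If $|T|\le2$, any parse tree with these heads will do. Otherwise, put $d=|T|$. There are $\binom{L-1}{d-1}$ solutions with head set $T$ and length exactly $L$. Fix a parse tree for each.

If one of these trees contains $g$, each of its three parts has the maximum length in its collection. Otherwise a substitution would exceed $L$. Thus $g$ determines the three lengths.

Suppose that in one of these trees no part at $g$ is plain. Then $T$ contains three unshared sentences, one on each side. In any of our solutions whose tree contains $g$, the lengths of the other $d-3$ sentences determine their selected words, and hence their contributions to each side. They therefore determine the lengths of the three unshared sentences as well.

So $g$ occurs in at most $\binom{L-3}{d-3}$ of the trees, which is a fraction

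$$\frac{(d-1)(d-2)}{(L-1)(L-2)}\le\frac{N^2}{L^2}.$$

Since $s<(L/N)^2$, some tree contains no such gate. This proves the claim.

*The diagram.* For now, allow edges to carry sets of sentences. Form a graph $\Gamma$ on the gates and a new source, with the following edges.

- Join the source to each input. The label is $\{i\}$ if the input is the head of sentence $i$, and is empty otherwise.
- Join each input of a max gate to that gate, with an empty label.
- For an addition gate $g$ with inputs $u,v$, add $u\to g$ with label $H_2(g)$ if $\mathcal P_2(g)$ has a plain part. Add $v\to g$ with label $H_1(g)$ if $\mathcal P_1(g)$ has one.

By induction, the labels on any path from the source to $g$ are disjoint, and together give the heads of a parse tree rooted at $g$.

Take a reversed copy $\Gamma'$, whose copy of the source is the sink. For each addition gate $g$ with inputs $u,v$ and a plain part in $\mathcal P_3(g)$, join $u$ in $\Gamma$ to $v$ in $\Gamma'$ with label $H_3(g)$. Also join the output gate in $\Gamma$ to the sink with an empty label. Every source–sink path now gives the heads of a solution, without repetition.

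Conversely, take the parse tree of $T$ supplied by the claim. If some addition node has a plain outside part, choose a deepest one. Every addition node below it has a plain input part. From each of its two children, descend to a leaf, moving at each addition node to the sibling of a plain input. These two paths and the connecting edge spell $T$. If no outside part is plain, the same descent from the output spells $T$.

The diagram therefore represents $\mathcal T$. It has at most $5s+1\le6s$ edges labeled by sets, and each expands into at most $N$ ordinary edges. ∎

**Proposition 8.** *For any sequence of nonempty families $\mathcal T_N$ on $N$ sentences, the following are equivalent.*

1. *The size $\zeta(\mathcal T_N)$ is polynomially bounded.*
2. *The nested problems have pure DPs of size $\mathrm{poly}(N)\,L\log L$ for all $L\ge N$.*
3. *For some $\varepsilon>0$, they have pure DPs of size $\mathrm{poly}(N)\,L^{2-\varepsilon}$ for all $L\ge N$.*

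*Proof.* Statement 1 implies statement 2 by Proposition 7, and statement 2 implies statement 3. If the size is at most $p(N)L^{2-\varepsilon}$, choose a polynomially bounded $L\ge N$ with $L^\varepsilon>N^2p(N)$. Then $s<(L/N)^2$, so $\zeta(\mathcal T_N)\le6Ns$ is polynomially bounded. ∎

This separates Algorithm 1 from all pure DPs.

**Proposition 9.** *There are a constant $c>0$ and families on arbitrarily large numbers $N$ of sentences with the following property. For $N\le L\le N^{c\log N}$, every pure DP for the nested problem has size at least $(L/N)^2$, while Algorithm 1 takes $\mathrm{poly}(N)L^{1+\varepsilon}$ time for every fixed $\varepsilon>0$.*

*Proof.* Razgon (2016, Section 6) gives Boolean functions of $N$ variables with DNNFs of size $O(N^5)$, whose nondeterministic read-once branching programs have size $N^{\Omega(\log N)}$. Let $\mathcal T$ be their models, viewed as sets of true variables.

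A nondeterministic ZDD gives such a branching program with a factor $O(N)$ more edges. To see this, delete nodes that lie on no source–sink path, and let $I(a)$ be the items occurring on paths from the source to $a$. The label of an edge $a\to b$ is not in $I(a)$. On that edge, test its label positively, if it has one, and test the other items of $I(b)\setminus I(a)$ negatively. At the sink, test all remaining items negatively.

Hence $\zeta(\mathcal T)=N^{\Omega(\log N)}$, and Proposition 7 gives the lower bound for small enough $c$. The nested problem has an AND/OR graph with $\mathrm{poly}(N)+O(N\log L)$ rules, so Proposition 3 gives the upper bound. ∎

## 8 Discussion

Propositions 1–3 use very little about lengths. They hold when lengths lie in any commutative monoid with $K$ numbered elements and a constant-time operation. PRUNE then keeps the best tuple for each element, and $K$ replaces $L$ in the bounds. Substitution preserves the total by commutativity, and the remaining arguments are unchanged.

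This covers several simultaneous limits. It also covers redundancy-aware objectives with few concepts. Record the length, with one overflow value, together with the set of concepts covered. With $c$ concepts this gives $K=(L+2)2^c$. Any reward depending on the covered set can be added when the final table is read.

The results have limits. The algorithm improves on $O(SL^2)$ only when $L$ is larger than about $S^2$. It does not improve the $O(NL\log N)$ bound for the three original trimming problems, and we have not evaluated it experimentally. The lower bounds apply only to their stated models. They leave open whether numerical bounding or algebraic methods can achieve $\mathrm{poly}(S)\cdot L$ time.

## 9 Related Work

Johnson and Niemi (1983) obtained linear pseudo-polynomial dependence for rooted subtrees. Nishino et al. (2015) handled multi-rooted and nested trees through ZDDs. The closest earlier algorithm is that of Kumabe et al. (2018), which takes $O(N^{\log(1+\delta)}L)$ time for tree automata with $\delta$ transition patterns. It is exactly linear in $L$, but its exponent on $N$ grows with the automaton. Our reuse of $Q[U]$ across rules resembles their sharing of the first recursive call. They order children by subtree size, whereas we order them separately for each table entry, using solutions already computed.

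General $(\max,+)$-convolution was accelerated by a subpolynomial factor through the work of Bremner et al. (2014) and Williams (2014). Alman and Vassilevska Williams (2026) obtained a polynomial saving for polynomially bounded integers. Zhou (2026) gives faster algorithms for sequences that factor into short sequences. Our tables need no such factorization. Seddighin and Seddighin (2026) save a slowly growing factor over Bellman's algorithm for ordinary knapsack.

Splitting by degree is the idea behind the cycle algorithms of Alon et al. (1997), and also appears in database join algorithms (Ngo et al., 2012). The optimality of parts of a lexicographically chosen optimum is used for unbounded knapsack by Deng et al. (2023). Algorithm 2 combines these ideas through the lists in (2) and their preservation in (3).

Dominance certificates are related to test sets in integer programming (Graver, 1975). Chvátal (1980) used random instances to prove lower bounds for knapsack algorithms that include dominance rules. Hrubeš and Yehudayoff (2016) used isoperimetry to separate monotone circuits from branching programs. Parse-tree substitution is a standard method for pure DP lower bounds (Jerrum and Snir, 1982; Jukna, 2015). The separation of representations used in Proposition 9 is due to Razgon (2016). Proposition 7 turns any such diagram lower bound into a bound on the dependence on $L$.

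## 10 Conclusion

We have shown that a length limit can be added to any acyclic AND/OR graph with additive weights and lengths at a cost of $S^{O(\log(2/\varepsilon))}L^{1+\varepsilon}$. The exponent of $S$ has the optimal order among algorithms that certify by dominance. For extraction with compression, pure DP is polynomial in the number of sentences and truly subquadratic in $L$ exactly when a polynomial-size nondeterministic ZDD exists. Choosing candidates from previously computed optima removes the need for that diagram.
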